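\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbf{E}}
\renewcommand{\Pr}{\operatorname{\mathbf{Pr}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\ev}{\mathrm{e}}
\newcommand{\od}{\mathrm{o}}
\newcommand{\MI}[2]{I(#1 \mathbin{;} #2)}

\begin{document}

\title{A short proof that halfspaces are most informative at fixed mean\\ in Gaussian space and on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2015, Kindler, O'Donnell, and Witmer proved two continuous versions of the Courtade--Kumar Conjecture: if $\bx$ and $\by$ are $\rho$-correlated points of Gaussian space or of the sphere, with $0 \leq \rho < 1$, then a halfspace maximizes $\MI{f(\bx)}{\by}$ among $0/1$-valued $f$ of a given mean. We give a short, self-contained proof. It also covers their extensions to convex functionals and, on the sphere, to bounded non-decreasing kernels. We use polarization, but we never need to show that polarizations approach the symmetric rearrangement. The Gaussian case follows from the spherical one by conditioning and a variance bound.
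\end{abstract}

\section{The Kindler--O'Donnell--Witmer Theorem}

Courtade and Kumar~\cite{CK14} asked which Boolean function of a random string says the most about a noisy copy of that string. In 2015, Kindler, O'Donnell, and Witmer answered the fixed-mean form of this question in two continuous spaces:

\begin{theorem}[{\cite[Theorems 3.1 and 3.3]{KOW15}}] \label{thm:main}
Let $0 \leq \rho < 1$, and let $\bx, \by$ be $\rho$-correlated points of Gaussian space $\R^n$ or of the sphere $S^{n-1}$. If $f$ is $0/1$-valued and $\eta$ is a halfspace with $\E[1_\eta] = \E[f]$, then $\MI{f(\bx)}{\by} \leq \MI{1_\eta(\bx)}{\by}$.
\end{theorem}

Here is the notation. All sets and functions are measurable. We write $x \cdot y$ for the inner product of vectors, and we abbreviate $\E[f] = \E[f(\bx)]$ and $\la f, g \ra = \E[fg]$.

\paragraph{Gaussian space.} Take independent standard Gaussian vectors $\bx, \bz$ in $\R^n$ and set $\by = \rho \bx + \sqrt{1-\rho^2}\,\bz$. The noise operator is $U_\rho f(x) = \E[f(\by) \mid \bx = x]$.

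\paragraph{The sphere.} Let $\omega$ be the uniform probability measure on $S^{n-1}$. A bounded function $K \colon [-1,1] \to \R$ defines a self-adjoint operator
\[
Kf(x) = \int K(x \cdot y) f(y) \, d\omega(y),
\]
and $K1$ is constant. A $\rho$-correlated pair has joint density $P_\rho(x \cdot y)$ with respect to $\omega \times \omega$, where $P_\rho(t) = (1-\rho^2)(1+\rho^2-2\rho t)^{-n/2}$ is the Poisson kernel. The noise operator is thus $P_\rho$.

\medskip
In both spaces $(\bx,\by)$ and $(\by,\bx)$ have the same law. So if $T$ is the noise operator and $h$ is the binary entropy function, then
\begin{equation} \label{eqn:mi}
\MI{f(\bx)}{\by} = h(\E[f]) + \E[-h(Tf)].
\end{equation}
All that matters about $-h$ is that it is continuous and convex. We prove the corresponding general statements, \cite[Theorems 4.1 and 5.1]{KOW15}, as Theorems~\ref{thm:sphere} and~\ref{thm:gauss} below.

\subsection{Prior work}

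Several proofs of the Boolean conjecture were announced in 2026; see, e.g., \cite{CGJ+26,KT26,MB26}. Theorem~\ref{thm:main} is a different statement, which identifies an optimizer for each mean.

The proof in~\cite{KOW15} begins by showing that polarization, which sorts the values of $f$ across a hyperplane, does not decrease the objective on the sphere. Two longer steps follow. The first, taken from Baernstein and Taylor~\cite{BT76}, passes from polarizations to the full rearrangement. It uses approximation by continuous functions, moduli of continuity, the Arzel\`a--Ascoli Theorem, and density points. The second, following Beckner~\cite{Bec92} and Carlen and Loss~\cite{CL90}, reaches Gaussian space by constructing a spherical kernel, factoring it, and proving that one factor converges to the Mehler kernel.

Shorter routes are known. The theorem reduces to an inequality for two sets, due to Baernstein and Taylor on the sphere and to Borell~\cite{Bor85} in Gaussian space; that the Gaussian case follows from Borell's work is noted in~\cite[Section 9.6.2]{YT22}. These inequalities contain the difficulty, so their proofs are the right point of comparison. On the sphere, the shortest proof we know uses the convergence of random polarizations, which Burchard and Fortier~\cite{BF13,Bur11} obtain, with a rate, from a Jacobian computation and a recursion. For Borell's inequality, Mossel and Neeman~\cite{MN15} compute the Hessian of a bivariate Gaussian probability and differentiate along the Ornstein--Uhlenbeck semigroup, and Eldan~\cite{Eld15} uses stochastic calculus. Those two proofs also yield stability estimates, but they do not treat the sphere.

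\subsection{What is simpler here}

We prove both two-set inequalities from scratch. Nothing is differentiated, and the most advanced tool is that a bounded sequence in $L^2$ has a weakly convergent subsequence. Two observations replace the two long steps of~\cite{KOW15}.

First, there is no need to turn a set into a cap by polarizations. It is enough to replace it by \emph{some} $[0,1]$-valued function that polarization leaves unchanged, because the best partner for any such function is a cap. As fractional values do no harm, a weak limit supplies this function. No regularity has to be tracked, and the limit never has to be identified.

Second, there is no need to approximate the Gaussian kernel. Given their lengths, correlated Gaussian vectors fall exactly under the spherical inequality. The conditioning changes the measures of the two sets, but with $k$ independent copies symmetry bounds the expected change by $1/\sqrt{k}$, for arbitrary measurable sets.

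We have not seen these two arguments elsewhere, though their ingredients are known. Polarization and the use of an auxiliary functional to select an extremal element go back at least to~\cite{BT76}. Weak compactness is a standard tool for optimizing over rearrangements; see Burton~\cite{Bur87}. Conditioning on lengths appears in Isaksson and Mossel's passage from the sphere to Gaussian space~\cite[Section 4]{IM12}. The symmetry identity in Lemma~\ref{lem:exchange} is familiar from the reverse-martingale proof of the law of large numbers.

\section{The problem for two sets}

In either space, an \emph{upper halfspace} is a set $\{x : x_1 > t\}$ or $\{x : x_1 \geq t\}$ with $t \in [-\infty,\infty]$. On the sphere we call it a \emph{cap}. Any two such sets are nested. For a set $A$, let $\wt{A}$ be an upper halfspace of the same measure. For a $[0,1]$-valued function $f$, let $\wt{f}$ be a $[0,1]$-valued non-decreasing function of $x_1$ with the same distribution as $f$; on the sphere this is the symmetric decreasing rearrangement. Both are unique up to null sets. Note that if $A = \{f > s\}$ then we may take $\wt{A} = \{\wt{f} > s\}$.

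The following reduction is the classical majorization argument of Hardy, Littlewood, and P\'olya~\cite{HLP29}.

\begin{lemma} \label{lem:convex}
Let $T$ be $U_\rho$ or a spherical operator $K$. Suppose that $\la 1_A, T1_B \ra \leq \la 1_{\wt{A}}, T1_{\wt{B}} \ra$ for all sets $A,B$. Then $\E[\Psi(Tf)] \leq \E[\Psi(T\wt{f})]$ whenever $f$ is $[0,1]$-valued and $\Psi$ is continuous and convex on a compact interval containing the values of $Tf$ and $T\wt{f}$.
\end{lemma}
\begin{proof}
Taking $B = \{f > s\}$ and integrating over $s \in [0,1]$ gives $\la 1_A, Tf \ra \leq \la 1_{\wt{A}}, T\wt{f} \ra$ for every~$A$. For $t \in \R$, the choice $A = \{Tf > t\}$ then gives
\[
\E[(Tf-t)_+] = \la 1_A, Tf - t \ra \leq \la 1_{\wt{A}}, T\wt{f} - t \ra \leq \E[(T\wt{f}-t)_+].
\]
Also $\E[Tf] = \E[T\wt{f}]$, since $T$ is self-adjoint and $T1$ is constant. So the claim holds when $\Psi$ is an affine function plus a nonnegative combination of functions $u \mapsto (u-t)_+$. The piecewise linear interpolants of a general $\Psi$ have this form and converge to it uniformly.
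\end{proof}

\section{The spherical case}

\begin{theorem} \label{thm:sphere}
Let $K \colon [-1,1] \to \R$ be non-decreasing and let $f \colon S^{n-1} \to [0,1]$. Let $\Psi$ be continuous and convex on a compact interval containing the values of $Kf$ and $K\wt{f}$. Then
\[
\E[\Psi(Kf)] \leq \E[\Psi(K\wt{f})].
\]
\end{theorem}

By~\eqref{eqn:mi}, the choice $K = P_\rho$, $\Psi = -h$ gives the spherical half of Theorem~\ref{thm:main}. The statement in~\cite{KOW15} allows any radius $R$ and a uniform measure of any total mass $m$; to recover it, rescale and use the kernel $mK(R^2t)$.

By Lemma~\ref{lem:convex}, it suffices to prove the Baernstein--Taylor inequality for sets:

\begin{theorem} \label{thm:sphere-sets}
If $K \colon [-1,1] \to \R$ is non-decreasing, then $\la 1_A, K1_B \ra \leq \la 1_{\wt{A}}, K1_{\wt{B}} \ra$ for all $A, B \subseteq S^{n-1}$.
\end{theorem}

By a \emph{reflection} we mean a map $\sigma x = x - 2(x \cdot v)v$, where $v$ is a unit vector with $v_1 > 0$. Let $H_\sigma = \{x \in S^{n-1} : x \cdot v > 0\}$. For $x, y \in H_\sigma$ we have $x \cdot y - x \cdot \sigma y = 2(x \cdot v)(y \cdot v) > 0$ and $x_1 - (\sigma x)_1 = 2(x \cdot v)v_1$, so
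\begin{equation} \label{eqn:signs}
L(x,y) := K(x \cdot y) - K(x \cdot \sigma y) \geq 0 \qquad \text{and} \qquad x_1 > (\sigma x)_1.
\end{equation}
Split a bounded function $g$ into its even and odd parts, $g_\ev = \frac12(g + g \circ \sigma)$ and $g_\od = \frac12(g - g \circ \sigma)$. Since $\sigma$ preserves $\omega$ and inner products, $K$ maps even functions to even ones and odd functions to odd ones. Hence for \emph{every} $x \in H_\sigma$,
\begin{equation} \label{eqn:odd}
\tfrac12\bigl(Kg(x) - Kg(\sigma x)\bigr) = Kg_\od(x) = \int_{H_\sigma} L(x,y) g_\od(y) \, d\omega(y).
\end{equation}

The \emph{polarization} $g^\sigma$ is obtained by placing, for each $x \in H_\sigma$, the larger of $g(x), g(\sigma x)$ at $x$ and the smaller at $\sigma x$. This keeps $g_\ev$, and hence the mean, and on $H_\sigma$ it replaces $g_\od$ by $|g_\od|$. Call $g$ \emph{polarized} if for each reflection $\sigma$ we have $g_\od \geq 0$ almost everywhere on $H_\sigma$. The null set may depend on $\sigma$. By~\eqref{eqn:signs}, the indicator of a cap is polarized. Finally, let $M(g) = \int x_1 g(x) \, d\omega(x)$.

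\begin{lemma} \label{lem:polarize}
Let $f, g$ be $[0,1]$-valued. Then $\la f^\sigma, Kg^\sigma \ra \geq \la f, Kg \ra$ for every reflection $\sigma$. If $g$ is not polarized, then $M(g^\sigma) > M(g)$ for some $\sigma$.
\end{lemma}
\begin{proof}
Even and odd functions are orthogonal. Using this and~\eqref{eqn:odd}, we get the first of the identities
\begin{align*}
\la f, Kg \ra &= \la f_\ev, Kg_\ev \ra + 2\int_{H_\sigma}\int_{H_\sigma} L(x,y) f_\od(x) g_\od(y) \, d\omega(y) \, d\omega(x), \\
M(g^\sigma) - M(g) &= \int_{H_\sigma} \bigl(x_1 - (\sigma x)_1\bigr)\bigl(|g_\od(x)| - g_\od(x)\bigr) \, d\omega(x).
\end{align*}
The second comes from pairing $x$ with $\sigma x$. Both claims now follow from the signs in~\eqref{eqn:signs}.
\end{proof}

The next lemma says that a cap is a best partner for any polarized function. Its last line is the ``bathtub principle''~\cite[Theorem 1.14]{LL01}.

\begin{lemma} \label{lem:partner}
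Let $f, g$ be $[0,1]$-valued, with $g$ polarized, and let $C$ be a cap of measure $\E[f]$. Then $\la f, Kg \ra \leq \la 1_C, Kg \ra$.
\end{lemma}
\begin{proof}
Take any $x \in C$ and $x' \notin C$, and let $v = (x-x')/\|x-x'\|$. Then $v_1 > 0$, and the corresponding reflection has $x \in H_\sigma$ and $\sigma x = x'$. So $Kg(x) \geq Kg(x')$ by~\eqref{eqn:odd}. Hence there is a number $c$ with $Kg \geq c$ on $C$ and $Kg \leq c$ off $C$, and
\[
\la 1_C - f, Kg \ra = \E[(1_C - f)(Kg - c)] \geq 0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere-sets}]
Consider all pairs $(f,g)$ of $[0,1]$-valued functions with
\begin{equation} \label{eqn:class}
\E[f] = \omega(A), \qquad \E[g] = \omega(B), \qquad \la f, Kg \ra \geq \la 1_A, K1_B \ra.
\end{equation}
One such pair is $(1_A, 1_B)$. We claim that some such pair maximizes $M(g)$. Take a maximizing sequence $(f_j,g_j)$ and pass to a subsequence converging weakly in $L^2(\omega)$ to $(f,g)$. The bounds $0 \leq f_j, g_j \leq 1$ and the means pass to the limit, and $M(g_j) \to M(g)$. Since $K$ is bounded, $Kg_j \to Kg$ pointwise and boundedly, and therefore in $L^2$ norm. Thus $\la f_j, Kg_j \ra \to \la f, Kg \ra$, which proves the claim.

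Let $(f,g)$ be a maximizing pair. By Lemma~\ref{lem:polarize}, every $(f^\sigma, g^\sigma)$ also satisfies~\eqref{eqn:class}, and so $g$ must be polarized. Now apply Lemma~\ref{lem:partner} twice, first with the polarized function $g$ and then with the polarized function $1_{\wt{A}}$:
\[
\la 1_A, K1_B \ra \leq \la f, Kg \ra \leq \la 1_{\wt{A}}, Kg \ra = \la g, K1_{\wt{A}} \ra \leq \la 1_{\wt{B}}, K1_{\wt{A}} \ra = \la 1_{\wt{A}}, K1_{\wt{B}} \ra. \qedhere
\]
\end{proof}

\section{The Gaussian case}

\begin{theorem} \label{thm:gauss}
Let $0 \leq \rho < 1$, let $f \colon \R^n \to [0,1]$, and let $\Psi \colon [0,1] \to \R$ be continuous and convex. Then $\E[\Psi(U_\rho f)] \leq \E[\Psi(U_\rho \wt{f})]$.
\end{theorem}

By~\eqref{eqn:mi}, the case $\Psi = -h$ gives the remaining half of Theorem~\ref{thm:main}. By Lemma~\ref{lem:convex}, it suffices to prove Borell's inequality for sets $A, B \subseteq \R^n$:
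\begin{equation} \label{eqn:borell}
\Pr[\bx \in A, \by \in B] \leq \Pr[\bx \in \wt{A}, \by \in \wt{B}].
\end{equation}

\subsection{The proof idea}

Let $(\bx^{1},\by^{1}), \dots, (\bx^{k},\by^{k})$ be independent $\rho$-correlated pairs in $\R^n$, with $(\bx^{1},\by^{1}) = (\bx,\by)$. Concatenate them into $\bX = (\bx^{1},\dots,\bx^{k})$ and $\bY = (\by^{1},\dots,\by^{k})$, and let $\bR = (\|\bX\|, \|\bY\|)$. Conditioning on $\bR$ gives a problem on $S^{nk-1}$. It also reveals little about any one block, because $\bR$ treats all $k$ blocks alike.

\begin{lemma} \label{lem:exchange}
Let $\delta_A = \bigl|\Pr[\bx \in A \mid \bR] - \Pr[\bx \in \wt{A} \mid \bR]\bigr|$ and $\delta_B = \bigl|\Pr[\by \in B \mid \bR] - \Pr[\by \in \wt{B} \mid \bR]\bigr|$. Then $\E[\delta_A], \E[\delta_B] \leq 1/\sqrt{k}$.
\end{lemma}
\begin{proof}
The function $\phi = 1_A - 1_{\wt{A}}$ has mean $0$ and variance at most $1$. Permuting the $k$ pairs preserves both their joint law and the value of $\bR$, so $\E[\phi(\bx^{i}) \mid \bR]$ does not depend on $i$. Therefore
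\[
\E[\delta_A] = \E\biggl|\E\Bigl[\frac1k \sum_{i=1}^k \phi(\bx^{i}) \Bigm| \bR\Bigr]\biggr| \leq \E\biggl|\frac1k \sum_{i=1}^k \phi(\bx^{i})\biggr| \leq \frac{1}{\sqrt{k}},
\]
where the last step is Cauchy--Schwarz and independence. The same argument applies to $\delta_B$.
\end{proof}

\subsection{Conditioning on the lengths}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The joint density of $(\bX,\bY)$ is proportional to
\[
\exp\left(-\frac{\|X\|^2 + \|Y\|^2 - 2\rho\, X \cdot Y}{2(1-\rho^2)}\right).
\]
So given $\bR = (r,s)$, the directions $\bX/r$ and $\bY/s$ have joint density $K(u \cdot w)$ with respect to $\omega \times \omega$, where $K(t)$ is a positive multiple of $\exp(\rho r s t/(1-\rho^2))$. This $K$ is non-decreasing, and each direction is uniform because $K1$ is constant.

Under this conditioning, the events $\bx \in A$ and $\by \in B$ say that the two directions lie in certain subsets of $S^{nk-1}$. By Theorem~\ref{thm:sphere-sets}, their joint probability does not decrease if we replace these subsets by caps of the same measures. The events $\bx \in \wt{A}$ and $\by \in \wt{B}$ also describe caps. Since caps are nested, these differ from the previous two by sets of measure $\delta_A$ and $\delta_B$. Hence
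\[
\Pr[\bx \in A, \by \in B \mid \bR] \leq \Pr[\bx \in \wt{A}, \by \in \wt{B} \mid \bR] + \delta_A + \delta_B.
\]
Taking expectations and using Lemma~\ref{lem:exchange}, we obtain~\eqref{eqn:borell} up to an error of $2/\sqrt{k}$. Neither side of~\eqref{eqn:borell} depends on $k$, so letting $k \to \infty$ finishes the proof.
\end{proof}

\begin{thebibliography}{KOW15}
\small

\bibitem[BT76]{BT76} A.~Baernstein II and B.~A. Taylor. Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space. \emph{Duke Math. J.} 43 (1976), 245--268.

\bibitem[Bec92]{Bec92} W.~Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{Proc. Nat. Acad. Sci. USA} 89 (1992), 4816--4819.

\bibitem[Bor85]{Bor85} C.~Borell. Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Z. Wahrsch. Verw. Gebiete} 70 (1985), 1--13.

\bibitem[Bur11]{Bur11} A.~Burchard. Rate of convergence of random polarizations. arXiv:1108.5500, 2011.

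\bibitem[BF13]{BF13} A.~Burchard and M.~Fortier. Random polarizations. \emph{Adv. Math.} 234 (2013), 550--573.

\bibitem[Bur87]{Bur87} G.~R. Burton. Rearrangements of functions, maximization of convex functionals, and vortex rings. \emph{Math. Ann.} 276 (1987), 225--253.

\bibitem[CL90]{CL90} E.~Carlen and M.~Loss. Extremals of functionals with competing symmetries. \emph{J. Funct. Anal.} 88 (1990), 437--456.

\bibitem[CGJ+26]{CGJ+26} Z.~Chen, A.~Gohari, A.~Javanmard, H.~Lin, V.~Mirrokni, C.~Nair, and D.~P. Woodruff. A proof of the Most Informative Boolean Function Conjecture. arXiv:2609.24931, 2026.

\bibitem[CK14]{CK14} T.~Courtade and G.~Kumar. Which Boolean functions maximize mutual information on noisy inputs? \emph{IEEE Trans. Inform. Theory} 60 (2014), 4515--4525.

\bibitem[Eld15]{Eld15} R.~Eldan. A two-sided estimate for the Gaussian noise stability deficit. \emph{Invent. Math.} 201 (2015), 561--624.

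\bibitem[HLP29]{HLP29} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. Some simple inequalities satisfied by convex functions. \emph{Messenger Math.} 58 (1929), 145--152.

\bibitem[IM12]{IM12} M.~Isaksson and E.~Mossel. Maximally stable Gaussian partitions with discrete applications. \emph{Israel J. Math.} 189 (2012), 347--396. Section numbers refer to arXiv:0903.3362.

\bibitem[KOW15]{KOW15} G.~Kindler, R.~O'Donnell, and D.~Witmer. Continuous analogues of the Most Informative Function problem. arXiv:1506.03167, 2015. Later retitled \emph{Remarks on the Most Informative Function Conjecture at fixed mean}; theorem numbers refer to the version with the original title.

\bibitem[KT26]{KT26} Vu Khac Ky and Tuan Tran. Dictators are most informative. arXiv:2609.24184, 2026.

\bibitem[LL01]{LL01} E.~Lieb and M.~Loss. \emph{Analysis}, second edition. American Mathematical Society, 2001.

\bibitem[MB26]{MB26} H.~Mahdavifar and A.~Beirami. The most informative bit and beyond: a proof of the Courtade--Kumar Conjecture and multibit extensions. arXiv:2609.26444, 2026.

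\bibitem[MN15]{MN15} E.~Mossel and J.~Neeman. Robust optimality of Gaussian noise stability. \emph{J. Eur. Math. Soc.} 17 (2015), 433--482.

\bibitem[YT22]{YT22} L.~Yu and V.~Y.~F. Tan. Common information, noise stability, and their extensions. arXiv:2211.01788, 2022.

\end{thebibliography}

\end{document}
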